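# A SHORT PROOF OF THE BAHADUR REPRESENTATION AT THE ROOT OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

Mukerjee (1992) showed that a sample quantile of the latest responses of a Robbins–Monro process has an almost sure Bahadur representation. We derive this representation from one binomial tail bound, by writing the responses in terms of independent uniform variables and trapping the estimator between two explicit points. The argument needs no preliminary rate for the estimator and no oscillation bound for the empirical process. It also gives a slightly smaller remainder.

*AMS subject classifications.* Primary 62G05; secondary 62L20, 60F15.

*Key words and phrases.* Bahadur representation, conditional quantile, Robbins–Monro process, probability integral transform.

## 1. Introduction.

Let $F(\cdot|x)$, $x\in\mathbb R$, be a measurable family of distribution functions (d.f.'s) whose mean $m(x)$ vanishes only at $x=\theta$. Fix $c>0$. Starting from a random $X_1$, the Robbins–Monro (RM) (1951) process seeks $\theta$ through the recursion

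$$X_{n+1}=X_n-\frac cn\,Y_n, \tag{1}$$

in which $Y_n$ has conditional d.f. $F(\cdot|X_n)$ given $X_1,Y_1,\dots,Y_{n-1}$.

For a d.f. $H$ write $H^{-1}(u)=\inf\{y:H(y)\ge u\}$. Put $F=F(\cdot|\theta)$, fix $0<p<1$ and let $\xi=F^{-1}(p)$. Given integers $1\le k=k_n\le n$, set

$$I_n=\{n-k+1,\dots,n\},\qquad q=[kp]/k,$$

$$\hat F_n(y)=\frac1k\sum_{i\in I_n}I(Y_i\le y),\qquad \hat\xi_n=\hat F_n^{-1}(q).$$

Mukerjee (1992) proposed $\hat\xi_n$ as an estimator of $\xi$. He proved that its error is an average of independent identically distributed (i.i.d.) variables plus a small almost sure remainder. Bhattacharya and Gangopadhyay (1990) had obtained a result of this kind for i.i.d. pairs $(X_i,Y_i)$.

Mukerjee's proof, the only one we know of, has nine lemmas and follows the plan of Bahadur (1966). It locates $\hat\xi_n$ with a martingale version of Hoeffding's inequality. It then bounds the oscillation of the empirical process near $\xi$, using Freedman's inequality and interpolation between grid points. A further estimate replaces the responses by i.i.d. variables. Bahadur's plan is also the usual one for other dependent data; see Wu (2005). For i.i.d. samples Ghosh (1971) avoided the oscillation bound by evaluating the empirical d.f. at single points, but his remainder is only $o(k^{-1/2})$ in probability.

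Two observations let us evaluate at single points and still keep the almost sure rate.

1. If the probability integral transform is applied at the outset, $\hat F_n$ is bounded pathwise in terms of the empirical d.f. $G$ of i.i.d. uniform variables. This deals with the dependence and the bias together.
2. The linear term of the representation is known in advance, and it takes only $k+1$ values. A union bound over these values controls $G$ just to the left and right of the predicted quantile, and those two points trap the estimator.

The tools are classical. The sequential transform goes back to Rosenblatt (1952), and Mukerjee uses it in the last step of his proof. Reduction to uniform samples appears, for example, in Duttweiler (1973) and de Haan and Taconis-Haantjes (1979). The combination of binomial tails, a union bound and the Borel–Cantelli lemma is Bahadur's. Our contribution is the arrangement, which leaves one elementary lemma. As in Mukerjee's paper, the only input about the recursion (1) is its known rate of convergence.

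## 2. Main results and proofs.

Write $\log_2 n=\log\log n$ and $b_n=\sqrt{(\log_2n)/n}$, and let $\sigma^2(x)$ be the variance of $F(\cdot|x)$. We number the conditions as in Mukerjee (1992).

C1. $m$ has a derivative $\alpha>0$ at $\theta$.

C2. $(x-\theta)m(x)$ is positive for $x\neq\theta$.

C3. $\sigma^2(\cdot)$ is continuous at $\theta$, $\sigma^2=\sigma^2(\theta)>0$ and $EX_1^2<\infty$.

C4. $[m^2(x)+\sigma^2(x)]/(1+x^2)$ is bounded.

C5. For some $\delta,\delta'>0$, $\int|y-m(x)|^{2+\delta}F(dy|x)$ is bounded on $|x-\theta|<\delta'$.

As is customary, positivity in C2 is understood to be uniform on compact sets not containing $\theta$. This is automatic for continuous $m$, and some such reading is necessary for the next result (Remark 4).

**THEOREM 1** [Gaposhkin and Krasulina (1974)]. *Assume* C1–C5 *and $c\alpha>1/2$. Then*

$$\limsup_n |X_n-\theta|/b_n=c\sigma\sqrt{2/(2c\alpha-1)}\quad a.s.$$

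Only the finiteness of this limit will be used. The remaining conditions concern the window and the smoothness of the model.

C6. $k/n\to0$ and $kb_n\to\infty$.

C7. For some $\varepsilon>0$: (i) the derivative $f(y|x)=F_y(y|x)$ exists when $|x-\theta|<\varepsilon$; (ii) $f=f(\cdot|\theta)$ is positive and differentiable at $\xi$; (iii) $F_x(y|x)$ and $f_x(y|x)$ exist and are bounded on the rectangle $|x-\theta|<\varepsilon$, $|y-\xi|<\varepsilon$.

**THEOREM 2.** *Assume* C1–C7 *and $c\alpha>1/2$. There is an i.i.d. sequence $\{Z_i\}$ with d.f. $F$ such that*

$$\hat\xi_n-\xi=\frac1{kf(\xi)}\sum_{i\in I_n}[p-I(Z_i\le\xi)]+R_n,$$

*where*

$$R_n=O\Big(\sqrt{(\log_2n)/n}\Big)+O\big(k^{-3/4}\log^{3/4}n\big)\quad a.s.$$

This is Mukerjee's Theorem 2, with $\log^{3/4}n$ in place of $\log n$. His statement labels the $k$ summands $1,\dots,k$. They are the ones indexed by $I_n$, as his proof shows (see also Remark 3).

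We need two consequences of C7. First, the mean value theorem gives a constant $L$ such that

$$|F(y|x)-F(y)|\le L|x-\theta|\qquad\text{for }|x-\theta|<\varepsilon,\ |y-\xi|<\varepsilon. \tag{2}$$

Second, $F$ is continuous, so $F(F^{-1}(u))=u$ for $0<u<1$. Since $f(\xi)>0$, the expansion $F(y)=p+f(\xi)(y-\xi)+O((y-\xi)^2)$ inverts to

$$F^{-1}(p+u)=\xi+u/f(\xi)+O(u^2)\qquad\text{as }u\to0. \tag{3}$$

Suppressing the index $n$, put

$$h=\sqrt{(\log n)/k},\qquad r=12h^{3/2}.$$

By C6, $h\to0$.

**LEMMA.** *Let $U_1,U_2,\dots$ be i.i.d. uniform on $(0,1)$, let $G$ be the empirical d.f. of $\{U_i:i\in I_n\}$ and let $D=q-G(p)$. Almost surely, for all large $n$,*

$$|D|\le5h\qquad\text{and}\qquad G(p+D-r)<q<G(p+D+r).$$

PROOF. Let $s,t\in[0,1]$ and $w\ge\max(|t-s|,4h^2)$. The count $B=k|G(t)-G(s)|$ is binomial with mean $k|t-s|\le kw$. Hence, for $|\lambda|\le1$,

$$Ee^{\lambda(B-EB)}\le\exp\{(e^\lambda-1-\lambda)EB\}\le\exp(\lambda^2kw).$$

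Markov's inequality with $\lambda=\pm2h/\sqrt w$ gives

$$P\big\{|G(t)-G(s)-(t-s)|\ge4h\sqrt w\big\}\le2\exp(4kh^2-8kh^2)=2n^{-4}. \tag{4}$$

Apply (4) to the triples

$$(s,t,w)=(0,\,p,\,1)\qquad\text{and}\qquad(s,t,w)=(p,\ p+d\pm r,\ 9h),$$

where $d$ runs over those numbers $q-j/k$, $j=0,\dots,k$, for which $|d|\le5h$. These triples are admissible for large $n$, because $h\to0$ and eventually $r\le4h$. There are at most $2n+3$ of them. By the Borel–Cantelli lemma, almost surely none of the corresponding events occurs once $n$ is large.

The first triple then gives $|D|\le4h+1/k\le5h$, so $D$ is one of the numbers $d$. Since $G(p)+D=q$ and $4h\sqrt{9h}=r$, the two triples with $d=D$ give

$$|G(p+D\pm r)-(q\pm r)|<r.\qquad\square$$

PROOF OF THEOREM 2. We use the probability integral transform in its form for arbitrary d.f.'s [Rüschendorf (2009), Proposition 2.1]: if $Y$ has d.f. $H$ and $V$ is an independent uniform variable, then $U=(1-V)H(Y-)+VH(Y)$ is uniform and $Y=H^{-1}(U)$ a.s.

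Take i.i.d. uniform $V_i$ independent of the RM process (Remark 2 shows how to discard them), and set

$$U_i=(1-V_i)F(Y_i-|X_i)+V_iF(Y_i|X_i),\qquad Z_i=F^{-1}(U_i).$$

Given $X_1$ and $(Y_j,V_j)_{j<i}$, which determine $X_i$ and $U_1,\dots,U_{i-1}$, the variable $U_i$ is uniform. Hence the $U_i$ are i.i.d. uniform and the $Z_i$ are i.i.d. with d.f. $F$. Almost surely, for all $i$ and $y$,

$$Y_i\le y\iff U_i\le F(y|X_i),\qquad\qquad Z_i\le\xi\iff U_i\le p. \tag{5}$$

Let $\Delta=L\max_{i\in I_n}|X_i-\theta|$. Theorem 1 and $k/n\to0$ give $\Delta=O(b_n)$ a.s. Fix a sample path on which this bound, (5) and the conclusion of the lemma hold, and let $n$ be large. By (2) and (5),

$$G(F(y)-\Delta)\le\hat F_n(y)\le G(F(y)+\Delta)\qquad\text{for }|y-\xi|<\varepsilon. \tag{6}$$

Consider the two points

$$y_\pm=F^{-1}\big(p+D\pm(r+\Delta)\big).$$

They tend to $\xi$ by (3), so (6) and the lemma yield

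$$\hat F_n(y_-)\le G(p+D-r)<q<G(p+D+r)\le\hat F_n(y_+).$$

Therefore $y_-<\hat\xi_n\le y_+$. Expanding both endpoints by (3), and using $D^2\le25h^2=o(r)$, we get

$$\hat\xi_n-\xi=D/f(\xi)+O(r+\Delta).$$

By (5), $D$ differs from $k^{-1}\sum_{i\in I_n}[p-I(Z_i\le\xi)]$ by $|q-p|\le1/k=o(r)$. Since $r=12k^{-3/4}\log^{3/4}n$ and $\Delta=O(b_n)$, the theorem follows. $\square$

Mukerjee's consistency and normality results are now immediate. Let $\tau=\sqrt{p(1-p)}/f(\xi)$.

**THEOREM 3.** *Under the assumptions of Theorem 2, $\hat\xi_n\to\xi$ a.s. If also $k=o(n/\log_2n)$, then $\sqrt k(\hat\xi_n-\xi)$ converges in distribution to $N(0,\tau^2)$.*

PROOF. The first claim holds because $y_\pm\to\xi$. Under the extra condition $\sqrt kR_n\to0$ a.s., and the central limit theorem for the binomial distribution applies. $\square$

## 3. Concluding remarks.

These remarks concern the scope and interpretation of Theorem 2.

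1. The recursion (1) entered only through the bound on $\Delta$. Let the $X_i$ be chosen from the past by any rule. Suppose that $F$ is continuous, that (2) and (3) hold and that $k/\log n\to\infty$. The same proof gives
$$R_n=O\Big(\max_{i\in I_n}|X_i-\theta|\Big)+O\big(k^{-3/4}\log^{3/4}n\big)$$
almost surely on the event that the maximum tends to zero. The derivative $f_x$ plays no part.

2. The $Z_i$ can be defined on the original probability space. When $|X_i-\theta|<\varepsilon$, the d.f. $F(\cdot|X_i)$ is continuous and $Z_i$ does not involve $V_i$. Delete the finitely many other terms. Each deletion is decided by the past, so the remaining sequence is still i.i.d. with d.f. $F$. Renumbering it changes the window sums by $O(1)$ a.s., and hence changes $R_n$ by $O(1/k)$.

3. The sum over $I_n$ cannot be replaced by the first $k$ terms of one fixed i.i.d. sequence. Take $k=[\sqrt n]$, which satisfies C6 and makes the remainder $o(k^{-1/2})$. Such a replacement would give $\sqrt k(\hat\xi_n-\xi)=O(\sqrt{\log_2n})$ a.s., by the law of the iterated logarithm.

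   Along $n=j^2$, however, the windows are disjoint and of length $j$. The counts $B_j=\sum_{i\in I_n}I(Z_i\le\xi)$ are therefore independent binomials. By the normal approximation for moderate deviations [Feller (1968), Chapter VII],
$$P\big\{B_j-jp>\sqrt{p(1-p)j\log j}\big\}\sim(2\pi j\log j)^{-1/2},$$
which is not summable. Theorem 2 and the second Borel–Cantelli lemma give
$$\limsup_n\sqrt{k/\log k}\;|\hat\xi_n-\xi|\ge\tau\quad a.s.,$$
a contradiction. The example also shows that the iterated logarithm law in Theorem 3(ii) of Mukerjee (1992) does not hold for every $k$ allowed by C6. We have omitted it for that reason.

4. With only pointwise positivity in C2, Theorem 1 and the representation can both fail. Take $c=1$ and $X_1=2$. Let $F(\cdot|x)$ be $N(x,1)$ for $x\le1$ and the unit mass at $(x-1)/2$ for $x>1$. Then $\theta=0$, but $X_n\downarrow1$ and $\hat\xi_n\to0$, whereas $\xi\ne0$ for $p\neq1/2$.

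   Uniformity is needed only to ensure, together with C4, that $X_n\to\theta$ a.s. [Robbins and Siegmund (1971)]. Even without it, $X_n-\theta=O(b_n)$, and hence Theorem 2, holds almost surely on $\{X_n\to\theta\}$. The following routine check of this also reproves the part of Theorem 1 that we used.

   Take $\theta=0$, work on $\{X_n\to0\}$ and let $S_n=\sum_{i\le n}[Y_i-m(X_i)]$. Martingale differences with bounded conditional moments of order $2+\delta$ have partial sums $O(nb_n)$ a.s. [see Wei (1985)]. By C5 this applies to $[Y_i-m(X_i)]I(|X_i|<\delta')$, so $S_n=O(nb_n)$. By C1, $cm(X_n)=a_nX_n$ with $a_n\to c\alpha$. For $T_n=X_{n+1}+cS_n/n$, (1) becomes
$$T_n=\Big(1-\frac{a_n}n\Big)T_{n-1}+\frac{c(a_n-1)S_{n-1}}{n(n-1)}.$$
Fix $1/2<a<c\alpha$. Eventually $0\le1-a_n/n\le(n/(n+1))^a$, so
$$(n+1)^a|T_n|\le n^a|T_{n-1}|+O(n^{a-1}b_n).$$
Summation gives $T_n=O(b_n)$, and thus $X_n=O(b_n)$.
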